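# Linearly Many Samples Suffice: Learning DiffFit Scaling Factors with Correlated Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

DiffFit adapts a pre-trained diffusion model by training a few scaling factors. Its guarantee, stated for a one-layer generator with $D$ neurons, requires $\Omega(D^2\log D)$ samples, and its proof treats the neurons as independent. For correlated neurons, matrix concentration gives $O(D\log D)$ samples for bounded activations and $O(D\log^2D)$ for ReLU. We prove that $O(D)$ samples suffice for every fixed activation that is a Lipschitz function plus a bounded one. Apart from a normalization of each neuron, the only assumption on the weights is that the second-moment matrix of the features is bounded below. With independent noise, we also obtain the exact asymptotic risk whenever the number of samples per neuron diverges. For general activations of linear growth we prove that $O(D\log D)$ samples suffice, and that this order is necessary for the underlying covariance bound.

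## 1. Introduction

Xie et al. [1] explain the effect of the scaling factors in DiffFit through a regression problem. A frozen generator $G(\epsilon)=f(W\epsilon+b)\in\mathbb R^D$ receives Gaussian noise, and scaling factors $\gamma^*$ are fitted by least squares from $m$ samples with noise level $\eta$. Their main result [1, Theorem 2] states that, when $m=\Omega(D^2\log D)$, with probability $1-e^{-\Omega(D\log D)}$,
$$\|\hat\gamma-\gamma^*\|<\frac{4\sqrt2\,\eta}{\sqrt{V_{\min}}}\|\gamma^*\|,\tag{1}$$
where $V_{\min}$ is the smallest variance of a neuron.

The proof uses independence of the neurons, which holds when the rows of $W$ are orthogonal. In that case standard results already reduce the sample size to $O(D)$. Pre-trained weights need not be orthogonal, however. They may have low rank, or spectral norm of order $\sqrt D$. A combination of neurons can then carry almost all of its energy on rare inputs, and the general bounds lose logarithmic factors. This leaves a question: *do linearly many samples suffice for all weights under which the scaling factors are stably identifiable?*

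We show that they do. Table 1 compares the guarantees, and our contributions are the following.

1. We prove a bound of the form (1) from $O(D)$ samples, which is the optimal order, with no assumption on the rank or spectral norm of $W$. The result covers ReLU, GELU, sigmoid, tanh and sign. The parameter $V_{\min}$ has to be replaced by the smallest eigenvalue of the feature second-moment matrix.
2. For independent noise, we show that the relative error is $O(\eta\sqrt{D/m})$, and we determine the asymptotic risk including its constant.
3. For the full class of activations in [1], those of linear growth, we prove that the covariance bound behind these results has sample complexity $\Theta(D\log D)$.

| Method | Scope | Samples |
|---|---|---|
| Xie et al. [1] | proof requires independent neurons | $D^2\log D$ |
| Fourth moments [6] | the moment ratio $\kappa$ can be a power of $D$ | $\kappa D$ |
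| Matrix Chernoff [2–5] | bounded $f$ | $D\log D$ |
| Matrix Chernoff with truncation | $f$ of linear growth | $D\log^2D$ |
| **Theorem 2** | $f$ Lipschitz plus bounded | $\mathbf{D}$ |
| **Theorem 2** | $f$ of linear growth | $\mathbf{D\log D}$ |

*Table 1. Sample sizes for a fixed activation, normalized neurons and a second-moment matrix bounded below.*

## 2. Related Works

### 2.1. Sample Covariance Matrices

For an isotropic vector of squared norm at most $B$, the matrix Chernoff inequality [2] bounds the sample covariance from below with $O(B\log D)$ samples. This is the usual route to stability of least squares [3]. The logarithm disappears under dimension-free moment or small-ball assumptions, by work of Oliveira [6], Koltchinskii and Mendelson [7], Srivastava and Vershynin [8], and Yaskov [9]. Proposition 2 shows that our model does not satisfy these assumptions. Tropp's comparison theorem [10] passes to a Gaussian matrix, whose norm must then be estimated. The general estimate for that norm again has a logarithm.

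### 2.2. Random Features

If the rows of $W$ are read as data points and the latent vectors as random weights, our design matrix is a random feature matrix of width $m$. Bounds for general data use truncation and matrix Chernoff [4]. Net arguments avoid logarithms when the data matrix has bounded spectral norm [11]. Becchetti, Russo and Skorupinski [5] recently proved that linear width gives full rank for separated data and homogeneous non-polynomial activations. Their bound on the smallest eigenvalue retains logarithmic factors. Theorem 2 gives the eigenvalue bound at linear width whenever the population kernel is bounded below.

### 2.3. Proof Techniques

Lemma 4 uses the classical leave-one-out resolvent method. Versions for dependent coordinates usually assume that quadratic forms in one sample concentrate [12, 13]. We instead fix that sample and use concentration over the others. Removing the logarithm through a self-consistent approximation is in the spirit of intrinsic freeness [14]. The blocking in Lemma 5 resembles median-of-means.

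Lemma 6 combines polynomial extrapolation of analytic functions with Nelson's hypercontractivity [15] and the Gaussian Brascamp–Lieb inequality in the form of Chen, Dafnis and Paouris [16]. Proposition 1 uses Maurey's sampling argument and the familiar device of placing the energy of a function on a rare set; see [20] for a recent use of the latter.

## 3. Methodology

### 3.1. Preliminaries

**The regression problem.** Let $A\in\mathbb R^{m\times D}$ have rows $G(\epsilon_i)^T$ for independent standard Gaussian vectors $\epsilon_i$, and let $Z$ be a noise matrix. As in [1], $\hat\gamma$ solves
$$\min_{\gamma\in\mathbb R^D}\|A\gamma-(A+Z)\gamma^*\|^2.\tag{2}$$
For $m<D$ the minimizers form an unbounded set, so at least $D$ samples are needed.

**Identifiability.** Put
$$\Sigma=\mathbb E\,G(\epsilon)G(\epsilon)^T,\qquad\lambda=\lambda_{\min}(\Sigma).$$
If the rows of $W$ are orthogonal, the covariance of $G(\epsilon)$ is diagonal and $\lambda\ge V_{\min}$. For general $W$, no guarantee in terms of $V_{\min}$ is possible. Two identical neurons make the set of minimizers unbounded for every $m$, even though $V_{\min}>0$. The step of [1] that needs independence is the factorization of mixed moments in its Lemma 5. We therefore use $\lambda$.

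### 3.2. Analysis

**Theorem 1 (informal).** *Fix an activation that is Lipschitz plus bounded. Suppose that the neurons are normalized and that $\lambda$ is bounded below. Then $O(D)$ samples give, with high probability, relative error $O(\eta)$ for the scaling factors. If the noise is independent of the latent vectors, the relative error is $O(\eta\sqrt{D/m})$.*

The formal statement and its proof are in the supplementary material. The argument has two main steps.

The first concerns any isotropic vector with squared norm at most $B$ and directional fourth moments at most $\kappa\le B$. We show that the sample size $B\log D$ can be replaced by
$$B\Big(1+\frac{\log D}{\log(eB/\kappa)}\Big).$$
Thus bounded fourth moments are unnecessary. Any power of $D$ saved over the trivial bound $\kappa=B$ removes the logarithm.

The second step supplies this saving. Since $\lambda$ is bounded below, few rows of $W$ can lie near its leading singular subspace. The remaining directions smooth all other neurons. Up to a small error, the value of a combination of neurons at a point can then be extrapolated from its Gaussian averages, and hypercontractivity controls those averages. This gives $\kappa\le D^{1-c}$ and permits truncation at $B=O(D)$.

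## 4. Conclusions and Limitations

In the model of [1], the scaling factors can be learned from a constant number of samples per neuron, even when the neurons are strongly dependent.

Our results are optimal in $D$. We have not optimized the constants or the polynomial dependence on the parameter $H$ defined below, and matrix Chernoff can be better when $\lambda$ decays with $D$. The $D\log D$ lower bound concerns the covariance inequality (3), not the error of every estimator. Finally, we retain the one-layer generator and the paired samples of [1].

---

# Supplementary Material

## 5. More Theoretical Analysis

We work in the following setting.

- We have $D\ge2$ and $\epsilon\sim\mathcal N(0,I_d)$. The matrix $W\in\mathbb R^{D\times d}$ has nonzero rows $w_j^T$, and $\lambda>0$. The law of $G(\epsilon)$ depends on $W$ only through $WW^T$, so one may always take $d=D$ as in [1].
- The activation is Borel, and the functions $f_j(s)=f(\|w_j\|s+b_j)$ satisfy
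$$|f_j(s)|\le M(1+|s|).\tag{G}$$
For the linear sample size we also assume
$$|f_j(s)-f_j(s')|\le M(1+|s-s'|).\tag{L}$$
Condition (L) allows jumps.
- The integer $k\ge1$ is such that every $f_j$ is within squared $L^2(\mathcal N(0,1))$ distance $\lambda/4$ of a polynomial of degree at most $k$. We set
$$H=4M^2k/\lambda.$$
- The entries of $Z$ are independent and centered, with sub-Gaussian norms at most $\eta$. Unless stated otherwise, $Z$ may depend on $A$.

Such a $k$ always exists. If each $f_j$ is $M$-Lipschitz, its orthonormal Hermite coefficients satisfy $\sum_l l c_l^2\le M^2$, so $k=\lceil4M^2/\lambda\rceil$ works. For any fixed Borel $f$ of linear growth, the map $(r,b)\mapsto f(r\,\cdot+b)$ is continuous from $(0,\infty)\times\mathbb R$ into Gaussian $L^2$. Hermite tails therefore vanish uniformly on compact parameter sets. Consequently, *$H$ is bounded independently of $D$ and $W$ whenever $f$ is fixed, the pairs $(\|w_j\|,b_j)$ lie in a fixed compact subset of $(0,\infty)\times\mathbb R$, and $\lambda$ is bounded below.*

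**Theorem 2.** *For each $\delta\in(0,1/2]$ there are $C,c>0$, depending only on $\delta$, with the following property. Assume (G). Let $\ell=1$ if (L) holds, and $\ell=\log(eD)$ otherwise. If $m\ge CH^5D\ell$, then*
$$\frac1mA^TA\succeq(1-\delta)\Sigma\tag{3}$$
*with probability at least $1-\exp\big(-c\,m\log D/(H^5D\ell)\big)$. On this event the solution of (2) is unique, and the following hold.*

*(a) Outside a further event of probability at most $e^{-cm}$,*
$$\|\hat\gamma-\gamma^*\|\le\frac{2\eta}{\sqrt{(1-\delta)\lambda}}\|\gamma^*\|.$$

*(b) If $Z$ is independent of $A$, then for each $\tau>0$, with probability at least $1-e^{-\tau}$ given $A$,*
$$\|\hat\gamma-\gamma^*\|^2\le C\eta^2\|\gamma^*\|^2\,\frac{\operatorname{tr}\Sigma^{-1}+\tau/\lambda}{m}\le C\eta^2\|\gamma^*\|^2\,\frac{D+\tau}{\lambda m}.$$

*(c) If also $\gamma^*\ne0$ and all entries of $Z$ have variance $\varsigma^2>0$, then*
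$$\frac{\mathbb E[\|\hat\gamma-\gamma^*\|^2\mid A]}{\varsigma^2\|\gamma^*\|^2\operatorname{tr}(\Sigma^{-1})/m}\le\frac1{1-\delta}.$$
*This ratio tends to $1$ in probability along every sequence of models with $H$ bounded and $m/(D\ell)\to\infty$.*

For orthogonal rows, part (a) with $\delta=1/2$ gives (1) with half the constant. At the sample size $m\asymp D^2\log D$ of [1], with $H$ bounded, the failure probability is $e^{-\Omega(D\log^2D)}$ under (L) and $e^{-\Omega(D\log D)}$ without it.

We collect the tools first and prove the theorem in Section 5.4.

### 5.1. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. The sub-Gaussian norm of $X$ is $\sup_{q\ge1}q^{-1/2}\|X\|_q$. The letter $g$ denotes a standard Gaussian variable or vector, independent of everything else. Constants $C,c$ may change between occurrences and depend at most on $\delta$.

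Let $\omega_j=w_j/\|w_j\|$, so that $G_j(x)=f_j(\omega_j^Tx)$. The Ornstein–Uhlenbeck operators are
$$T_s\phi(x)=\mathbb E\,\phi\big(sx+\sqrt{1-s^2}\,g\big),\qquad 0<s\le1.$$
For a complex matrix $X$, put $\operatorname{Im}X=(X-X^*)/(2\mathrm i)$.

### 5.2. General Auxiliary Results

**Lemma 1** (matrix Chernoff [2, Theorem 1.1]). *Let $X$ be a sum of independent positive semidefinite $D\times D$ matrices, each of norm at most $R$.*

*(i) If $\mathbb EX\succeq\mu I$, then $\mathbb P(\lambda_{\min}(X)\le(1-\delta)\mu)\le De^{-\delta^2\mu/(2R)}$.*

*(ii) If $\mathbb EX\preceq\mu I$ and $s\ge\mu$, then $\mathbb P(\|X\|\ge s)\le D(e\mu/s)^{s/R}$.*

**Lemma 2** (Gaussian inequalities).

*(i) [15] $T_s$ is a contraction on $L^q$ for every $q\ge1$, and $\|T_s\phi\|_{1+s^{-2}}\le\|\phi\|_2$.*

*(ii) [16, Theorem 1(i)] If unit vectors $e_j$ satisfy $\sum_je_je_j^T\preceq pI$, then for nonnegative measurable $\psi_j$,*
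$$\mathbb E\prod_j\psi_j(e_j^T\epsilon)\le\prod_j\|\psi_j(g)\|_p.$$

*(iii) (Isoperimetry [17].) If $K$ is closed and $\mathbb P(\epsilon\in K)\ge1/2$, then $\mathbb P(\operatorname{dist}(\epsilon,K)>R)\le e^{-R^2/2}$.*

*(iv) (Sudakov [17].) A compact set $K$ contains a $\rho$-net whose log-cardinality is at most $C\rho^{-2}(\mathbb E\sup_{x\in K}g^Tx)^2$.*

**Lemma 3** (sub-Gaussian bounds). *Let $\gamma$ be a fixed vector and $K$ a fixed matrix with $m$ columns.*

*(i) [1, Lemma 8] With probability at least $1-e^{-cm}$, $\|Z\gamma\|\le2\eta\sqrt m\,\|\gamma\|$.*

*(ii) [18] With probability at least $1-e^{-\tau}$, $\|KZ\gamma\|^2\le C\eta^2\|\gamma\|^2(\operatorname{tr}KK^T+\tau\|K\|^2)$.*

*(iii) [19, Theorem 5.39] Let a $p\times n$ matrix have independent centered entries of unit variance and sub-Gaussian norm bounded by an absolute constant. If $n\le cp$, its smallest singular value is at least $\sqrt p/2$ with probability at least $1-2e^{-cp}$.*

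### 5.3. Useful Lemmas

In the next two lemmas, $\xi_1,\xi_2,\dots$ are independent copies of an arbitrary random vector $\xi\in\mathbb R^D$ with
$$\mathbb E\xi\xi^T=I,\qquad\|\xi\|^2\le B,\qquad\sup_{\|v\|=1}\mathbb E(\xi^Tv)^4\le\kappa,\qquad1\le\kappa\le B.\tag{4}$$
The choice $\kappa=B$ is always admissible. We first show that the small-eigenvalue space of one block of samples has little overlap with any fixed direction.

**Lemma 4.** *Let $n=\lceil32B/\delta^2\rceil$ and $S=\frac1n\sum_{i<n}\xi_i\xi_i^T$. Let $P$ be the spectral projection of $S$ for the interval $[0,1-\delta]$. Then*
$$\mathbb EP\preceq50\,\delta^{-2}(\kappa/B)^{1/12}I.$$

*Proof.* Put $\beta=B/n\le\delta^2/32$, $\theta=\sqrt{\kappa/n}$ and $y_0=(12\theta)^{1/6}$. It suffices to prove $\mathbb EP\preceq31y_0\delta^{-2}I$, so we may assume $y_0\le1$. Consider $z=x+\mathrm iy$ with $-1\le x\le1-\delta$ and $y_0\le y\le1$. Write $\xi=\xi_n$ and
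$$R=(S-z)^{-1},\qquad\bar R=\mathbb ER,\qquad R^+=(S+\xi\xi^T/n-z)^{-1}.$$
With $q=\xi^TR\xi/n$ and $h=(1+q)^{-1}$, the Sherman–Morrison formula gives
$$R^+=R-\frac hnR\xi\xi^TR,\qquad\xi^TR^+=h\,\xi^TR,\qquad|h|=\Big|1-\frac{\xi^TR^+\xi}n\Big|\le\frac2y.\tag{5}$$

*Step 1: fluctuations.* By Minkowski's inequality, $\mathbb E|\xi^Tw|^4\le\kappa\|w\|^4$ also for complex $w$. Let $v$ be a real unit vector, and let $R_i$ be the resolvent of $S$ with sample $i$ removed. By the analogue of (5),
$$|v^T(R-R_i)v|\le\frac2{ny}|\xi_i^TR_iv|^2.$$
Since $R_i$ is independent of $\xi_i$ and $\|R_i\|\le1/y$, the Efron–Stein inequality yields
$$\mathbb E|v^T(R-\bar R)v|^2\le4\theta^2y^{-6}.$$
Set $\bar q=\xi^T\bar R\xi/n$. As $\xi$ is independent of $R$ and $\beta\le1$,
$$\mathbb E\big[|q-\bar q|^2\mid\xi\big]\le4\theta^2y^{-6}.\tag{6}$$

*Step 2: a self-consistent equation.* Suppose that $\|\bar R\|\le8/\delta$ at the given $z$. Then $|\bar q|\le\delta/4$. Hence $\bar h=(1+\bar q)^{-1}$ satisfies $|\bar h|\le2$ and $|\bar h-1|\le\delta/2$. By isotropy and Cauchy–Schwarz, the matrix $\Gamma=\mathbb E[\bar h\,\xi\xi^T]$ satisfies $\|\Gamma-I\|\le\delta/2$. Since $|1-z|\ge\delta$,
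$$\|(\Gamma-z)^{-1}\|\le2/\delta.$$

Exchangeability of the $n$ samples and (5) give
$$I+z\,\mathbb ER^+=\mathbb E[\xi\xi^TR^+]=\Gamma\bar R+\mathbb E[(h-\bar h)\xi\xi^TR].$$
We have $|h-\bar h|\le(4/y)|q-\bar q|$. Thus, by (6), for complex unit vectors $u,v$,
$$\big|u^*\mathbb E[(h-\bar h)\xi\xi^TR]v\big|\le\big(\mathbb E|u^*\xi|^2|h-\bar h|^2\big)^{1/2}\big(\mathbb E|\xi^TRv|^2\big)^{1/2}\le8\theta y^{-5}.$$
Similarly, (5) gives $\|\mathbb ER^+-\bar R\|\le2/(ny^3)\le2\theta y^{-3}$. Since $|z|\le2$,
$$\bar R=(\Gamma-z)^{-1}(I+\mathcal E),\qquad\|\mathcal E\|\le12\theta y^{-5}\le y_0.\tag{7}$$

In particular, $\|\bar R\|\le8/\delta$ implies $\|\bar R\|\le4/\delta$. At $y=1$ we have $\|\bar R\|\le1$. By continuity in $y$, the supposition, and hence (7), holds throughout $y_0\le y\le1$.

*Step 3: the imaginary part.* Take $y=y_0$. We have $|\operatorname{Im}\bar h|\le4|\operatorname{Im}\bar q|$, and so $\|\operatorname{Im}\Gamma\|\le4\beta\|\operatorname{Im}\bar R\|$. Applying $\operatorname{Im}(X^{-1})=-X^{-1}(\operatorname{Im}X)(X^{-1})^*$ in (7) gives
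$$\|\operatorname{Im}\bar R\|\le\frac4{\delta^2}\big(y_0+4\beta\|\operatorname{Im}\bar R\|\big)+\frac{2y_0}\delta.$$
As $16\beta/\delta^2\le1/2$, we obtain $\|\operatorname{Im}\bar R\|\le12y_0/\delta^2$.

For $s\in[0,1-\delta]$,
$$\int_{-1}^{1-\delta}\frac{y_0\,dx}{(s-x)^2+y_0^2}\ge\arctan(1/y_0)\ge\frac\pi4.$$
The spectral theorem now gives $\frac\pi4\mathbb EP\preceq\int_{-1}^{1-\delta}\operatorname{Im}\bar R\,dx\preceq24y_0\delta^{-2}I$, which proves the claim. ∎

Independent blocks are therefore unlikely to be deficient in the same direction.

**Lemma 5.** *Under (4), for $m\ge CB$,*
$$\mathbb P\Big(\lambda_{\min}\Big(\frac1m\sum_{i=1}^m\xi_i\xi_i^T\Big)<1-\delta\Big)\le D\exp\Big(-c\,\frac mB\log\frac{eB}\kappa\Big).$$

*Proof.* It suffices to prove this with $1-3\delta$ in place of $1-\delta$. If $B/\kappa$ is at most a constant depending on $\delta$, apply Lemma 1(i). We may therefore assume that $\rho=50\delta^{-2}(\kappa/B)^{1/12}$ satisfies $e\rho/\delta\le(\kappa/(eB))^{1/24}$.

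Form $N=\lfloor m/n\rfloor\ge(1-\delta)m/n$ disjoint blocks of size $n$, and let $P_1,\dots,P_N$ be their projections from Lemma 4. Lemma 1(ii) gives
$$\mathbb P\Big(\Big\|\sum_lP_l\Big\|\ge\delta N\Big)\le D(e\rho/\delta)^{\delta N}\le D\Big(\frac\kappa{eB}\Big)^{\delta N/24}.$$
Outside this event,
$$\sum_{i=1}^m\xi_i\xi_i^T\succeq n(1-\delta)\sum_l(I-P_l)\succeq(1-\delta)^2nN\,I\succeq(1-3\delta)m\,I.\qquad∎$$

We return to the network. Rescaling $f$ changes neither $H$ nor the event (3), so in Lemmas 6 and 7 we normalize $M=1/2$. Then
$$\mathbb EG_j^2\le1,\qquad\lambda\le1,\qquad H=k/\lambda\ge\max(k,1/\lambda).$$
Put $\alpha=10^{-7}/H$, and let $C_0$ be a sufficiently large constant.

**Lemma 6.** *Assume (G) and $\log D\ge C_0H^2$. If $F=\gamma^TG(\epsilon)$ satisfies $\mathbb EF^2=1$, then $\mathbb EF^4\le D^{1-\alpha}$.*

*Proof.* Set
$$\sigma^2=\frac1{4H},\qquad t=25\alpha,\qquad q=\frac2\alpha,\qquad N=\lceil2\alpha\log D\rceil.$$
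Since $D^\alpha\ge\exp(10^{-7}C_0H)$, every factor of size at most $CH^4$ below is at most $D^{\alpha/10}$. We have $\|\gamma\|^2\le1/\lambda\le H$ and $\|G_j\|_q\le C\sqrt q$. Hence
$$\sum_j|\gamma_j|\le\sqrt{HD},\qquad\|F\|_q\le C\sqrt{qHD}.\tag{8}$$

*Step 1: few rows are close to the leading subspace.* Let $r=\lfloor D^{1/(2k)}\rfloor$. Let $V$ be spanned by the eigenvectors of $\sum_j\omega_j\omega_j^T$ with eigenvalue greater than $D/r$. This matrix has trace $D$, so $\dim V<r$. Decompose $\omega_j=v_j+v_j'$ with $v_j\in V$ and $v_j'\perp V$. Then
$$\sum_jv_j'v_j'^T\preceq(D/r)I.\tag{9}$$
Let $u$ be the projection of $\epsilon$ onto $V$, and let $J=\{j:\|v_j'\|<\sigma\}$. We claim that $|J|\le2\sqrt D$.

The space $\mathcal P$ of polynomials in $u$ of degree at most $k$ has dimension at most $(\dim V+1)^k\le\sqrt D$. Expand $f_j=\sum_lc_lh_l$ in orthonormal Hermite polynomials. The conditional expectation of $h_l(\omega_j^T\epsilon)$ given $u$ lies in the $l$-th Gaussian chaos and has squared norm $\|v_j\|^{2l}$. Thus, for $j\in J$,
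$$\operatorname{dist}_{L^2}(G_j,\mathcal P)^2\le\sum_{l>k}c_l^2+\sum_{l\le k}c_l^2(1-\|v_j\|^{2l})\le\frac\lambda4+k\sigma^2=\frac\lambda2.$$
The Gram matrix of $(G_j)_{j\in J}$ is therefore a sum of two positive semidefinite matrices, one of rank at most $\sqrt D$ and one of trace at most $\lambda|J|/2$. It also dominates $\lambda I$. Taking the trace over the kernel of the first summand gives $\lambda(|J|-\sqrt D)\le\lambda|J|/2$, as claimed.

*Step 2: removing the other directions.* Put $\bar G_j=\mathbb E[G_j\mid u]$ and
$$F_0=\sum_{j\notin J}\gamma_j\bar G_j,\qquad F_1=F-F_0.$$
We show that
$$\|F_1\|_q\le CqH\,D^{1/2-1/(4k)}.\tag{10}$$
The terms with $j\in J$ contribute at most $C\sqrt{qH}D^{1/4}$, which is within this bound.

For $j\notin J$, let $e_j=v_j'/\|v_j'\|$. By (9), $\sum_{j\notin J}e_je_j^T\preceq pI$ with $p=8HD^{1-1/(2k)}$. Given $u$, the variable $G_j-\bar G_j$ is a centered function of $e_j^T\epsilon$. By (G), its sub-Gaussian norm is at most $C(1+|v_j^Tu|)$. Write
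$$X=\sum_{j\notin J}\gamma_j(G_j-\bar G_j),\qquad Y=\sum_j\gamma_j^2(1+|v_j^Tu|)^2.$$
Lemma 2(ii) gives, for every real $\theta$,
$$\mathbb E[e^{\theta X}\mid u]\le\prod_{j\notin J}\mathbb E\big[e^{p\theta\gamma_j(G_j-\bar G_j)}\mid u\big]^{1/p}\le e^{Cp\theta^2Y}.$$
Consequently $\|X\|_q\le C\sqrt{qp}\,\|Y\|_{q/2}^{1/2}\le Cq\sqrt{pH}$, which proves (10).

*Step 3: extrapolation.* Take the nodes $s_l=1-t(1+l/N)$ for $1\le l\le N$. Let $\pi_l$ be the Lagrange weights for evaluating at $1$ the polynomial that interpolates at these nodes. Then
$$\sum_l|\pi_l|\le\sum_l\frac{(2N)^{N-1}}{(l-1)!(N-l)!}=\frac{(4N)^{N-1}}{(N-1)!}\le e^{3N}.$$
Define $\mathcal K=\sum_l\pi_lT_{s_l}$. Since $1+s_l^{-2}\ge2+2t$, Lemma 2(i) gives
$$\|\mathcal KF\|_{2+2t}\le e^{3N}\le\tfrac12D^{7\alpha}.\tag{11}$$

We next show that $\mathcal KF$ approximates $F$. Fix $j\notin J$ and a point $x$. Set $\zeta=v_j^Tx$, $\nu(s)=1-s^2\|v_j\|^2$ and $\Delta=(s-1)\zeta$. Then
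$$\phi(s):=T_s\bar G_j(x)=\int_{\mathbb R}\frac{f_j(\zeta+w)}{\sqrt{2\pi\nu(s)}}\exp\Big(-\frac{(w-\Delta)^2}{2\nu(s)}\Big)dw.$$
Write $\nu_1=\nu(1)\in[\sigma^2,1]$. On the complex disc $|s-1|\le8t$ we have $|\nu(s)-\nu_1|\le24t\le\nu_1/2$. Hence $|\nu(s)|\ge\nu_1/2$ and $\operatorname{Re}(1/\nu(s))\ge2/(3\nu_1)$. It follows that
$$\operatorname{Re}\frac{(w-\Delta)^2}{\nu(s)}\ge\frac{2w^2}{3\nu_1}-\frac{4|w||\Delta|+2|\Delta|^2}{\nu_1}\ge\frac{w^2}{3\nu_1}-\frac{14|\Delta|^2}{\nu_1}.$$
The integral therefore extends $\phi$ holomorphically to the disc, where
$$|\phi(s)|\le C(1+|\zeta|)e^{448t^2\zeta^2/\sigma^2}\le C(1+|\zeta|)e^{\zeta^2/(4q)}.$$
The last step uses $448qt^2/\sigma^2=0.224$.

The interpolation remainder formula and Cauchy's estimate on circles of radius $6t$ give
$$\Big|\phi(1)-\sum_l\pi_l\phi(s_l)\Big|\le\frac{(2t)^N}{N!}\max_{[1-2t,1]}|\phi^{(N)}|\le C\,3^{-N}(1+|\zeta|)e^{\zeta^2/(4q)}.$$
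For $x=\epsilon$, the variable $\zeta$ is centered Gaussian with variance at most $1$. Hence
$$\|\bar G_j-\mathcal K\bar G_j\|_q\le C\sqrt q\,3^{-N}.$$
We sum these bounds using (8), and treat $F_1$ by (10) and the contractivity of $T_s$. As $3^{-N}\le D^{-2.19\alpha}$, $e^{3N}\le e^3D^{6\alpha}$ and $k\le H$,
$$\|F-\mathcal KF\|_q\le C\sqrt{qH}\,D^{1/2-2.19\alpha}+CqH\,D^{1/2+6\alpha-1/(4H)}\le\tfrac12D^{1/2-2\alpha}.\tag{12}$$

*Step 4: the fourth moment.* Markov's inequality, (11) and (12) imply
$$\mathbb P(|F|>D^{1/2-\alpha})\le D^{-(1-16\alpha)(1+25\alpha)}+D^{-2}\le2D^{-1-8\alpha}.$$
By Hölder's inequality, (8) and $4/q=2\alpha$,
$$\mathbb EF^4\le D^{1-2\alpha}+\|F\|_q^4\,(2D^{-1-8\alpha})^{1-2\alpha}\le D^{1-2\alpha}+CH^4D^{1-5\alpha}\le D^{1-\alpha}.\qquad∎$$

It remains to truncate the features. For unbounded activations, a direct truncation costs a logarithm. Under (L), Lemma 6 removes this cost too.

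**Lemma 7.** *Let $\xi=\Sigma^{-1/2}G(\epsilon)$. The inequality*
$$\mathbb E\big[\|\xi\|^2\mathbf 1\{\|\xi\|^2>B\}\big]\le\delta$$
*holds with $B=CHD\log(HD)$ under (G). If also (L) holds and $\log D\ge C_0H^2$, it holds with $B=CH^2D$. In both cases we may take $B\ge2D$.*

*Proof.* Let $Y=\|G(\epsilon)\|^2/D$, so that $\|\xi\|^2\le HDY$. By Jensen's inequality and (G),
$$\mathbb Ee^{Y/2}\le\mathbb Ee^{(1+g^2)/4}\le2.$$
Thus $\mathbb P(\|\xi\|^2>HD\tau)\le2e^{-\tau/2}$. By Cauchy–Schwarz, every event $U$ satisfies
$$\mathbb E[\|\xi\|^2\mathbf 1_U]\le CHD\sqrt{\mathbb P(U)}.\tag{13}$$
Taking $\tau=C\log(HD)$ proves the first assertion.

For the second, let $\Omega$ have rows $\omega_j^T$. Condition (L) gives
$$\|G(x)-G(x')\|\le\tfrac12\big(\sqrt D+\|\Omega(x-x')\|\big).\tag{14}$$
Since $\mathbb E\|\Omega\epsilon\|^2=D$, the set $\{x:\|\Omega x\|\le2\sqrt D\}$ has Gaussian measure at least $3/4$. Put $R=\sqrt{8\log D}$. By Lemma 2(iii), outside an event $U$ of probability at most $D^{-4}$, the vector $\Omega\epsilon$ is within $2\sqrt D$ of the ellipsoid $K=\{\Omega x:\|x\|\le R\}$.

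We have $\mathbb E\sup_{v\in K}g^Tv\le R\sqrt D$. By Lemma 2(iv), $K$ has a $C\sqrt{HD}$-net $\{\Omega x_l\}$ with at most $D^{\alpha/4}$ points. Let $Q$ be the orthogonal projection onto the span of the deterministic vectors $\Sigma^{-1/2}G(x_l)$. By (14), outside $U$,
$$\|(I-Q)\xi\|^2\le H\min_l\|G(\epsilon)-G(x_l)\|^2\le B/2,$$
provided the constant in $B=CH^2D$ is large enough.

On $U^c\cap\{\|\xi\|^2>B\}$ we therefore have $\|Q\xi\|^2>B/2$, and so $\|\xi\|^2\le2\|Q\xi\|^2\le4\|Q\xi\|^4/B$. Minkowski's inequality and Lemma 6 give
$$\mathbb E\|Q\xi\|^4\le(\operatorname{rank}Q)^2D^{1-\alpha}\le D^{1-\alpha/2}.$$
Together with (13), this bounds the truncated expectation by $2D^{-\alpha/2}+CH/D$. That is at most $\delta$ when $C_0$ is large. ∎

### 5.4. Proof of Theorem 2

**The covariance bound.** Take $\xi$ and $B$ from Lemma 7, using its second assertion whenever that applies. Put
$$\xi'=\xi\,\mathbf 1\{\|\xi\|^2\le B\},\qquad\Xi=\mathbb E\xi'\xi'^T\succeq(1-\delta)I,\qquad\tilde\xi=\Xi^{-1/2}\xi'.$$
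The vector $\tilde\xi$ is isotropic, and $\|\tilde\xi\|^2\le2B$. If its sample second-moment matrix dominates $(1-\delta)I$, then
$$\frac1m\sum_i\xi_i\xi_i^T\succeq\frac1m\sum_i\xi_i'\xi_i'^T\succeq(1-\delta)\Xi\succeq(1-2\delta)I.$$
This is (3) once $\delta$ is replaced by $\delta/2$. We bound the failure probability by Lemma 5 in two cases.

If $\log D\ge C_0H^2$, then $B\le CH^2D\ell$. By Lemma 6, the directional fourth moments of $\tilde\xi$ are at most $\kappa=4D^{1-\alpha}\le2B$. Since $\log(2eB/\kappa)\ge\alpha\log D$, the failure probability is at most
$$D\exp\big(-cm\log D/(H^3D\ell)\big).$$

If $\log D<C_0H^2$, then $B\le CH^3D$. With $\kappa=2B$, the failure probability is at most
$$D\exp\big(-cm/(H^3D)\big)\le D\exp\big(-c'm\log D/(H^5D)\big).$$

In both cases, the assumption $m\ge CH^5D\ell$ absorbs the prefactor $D$.

**The error bounds.** On the event (3), $A$ has full column rank and
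$$\hat\gamma-\gamma^*=KZ\gamma^*,\qquad K=(A^TA)^{-1}A^T,\qquad KK^T\preceq\frac{\Sigma^{-1}}{(1-\delta)m}.$$
Part (a) follows from Lemma 3(i). Part (b) follows from Lemma 3(ii), applied conditionally on $A$.

In (c), the numerator equals $\varsigma^2\|\gamma^*\|^2\operatorname{tr}KK^T$, which gives the upper bound. For the limit, put $\hat\Sigma=A^TA/m$ and $T=\operatorname{tr}\Sigma^{-1}$. By Cauchy–Schwarz,
$$T^2\le\operatorname{tr}(\hat\Sigma^{-1})\operatorname{tr}(\Sigma^{-1}\hat\Sigma\Sigma^{-1}).$$
The last factor is the average of the independent variables $\xi_i^T\Sigma^{-1}\xi_i$. They have mean $T$ and second moment at most $\kappa_0T^2$, where $\kappa_0=\sup_{\|v\|=1}\mathbb E(\xi^Tv)^4$.

For bounded $H$ we have $\kappa_0=O(D)$. This follows from Lemma 6 for large $D$, and from $\mathbb E\|\xi\|^4\le CH^2D^2$ for bounded $D$. By Chebyshev's inequality, the average is $(1+o_{\mathbb P}(1))T$. Hence $\operatorname{tr}\hat\Sigma^{-1}\ge(1-o_{\mathbb P}(1))T$. Since the upper bound holds for every fixed $\delta$, the ratio tends to $1$. ∎

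## 6. More Results on Sharpness

We first show that the logarithm in Theorem 2 cannot be removed without (L).

**Proposition 1.** *There is an analytic activation with $|f(s)|\le|s|$ for which the following holds. For every large $D$ there is a network with $H\le C$ such that, for each $m\le cD\log D$, inequality (3) with $\delta=1/2$ fails with probability at least $1/2$.*

*Proof.* Let $\chi(s)=\sum_{l\ge1}2^{-l}\cos(ls)$ and $f(s)=s\chi(s)$. With independent standard Gaussians $u,x_1,\dots,x_D$, consider neurons
$$G_j=f(\rho_ju+x_j+b_j),\qquad\rho_j\in[0,1],\quad b_j\in[0,4\pi].$$
We have $\operatorname{Var}f(\tau+g)\asymp1+\tau^2$. For large $|\tau|$ this follows from $\inf_\tau\operatorname{Var}\chi(\tau+g)>0$, and for bounded $\tau$ from continuity and positivity. The neurons are independent given $u$, so $\lambda\ge c$ and $H\le C$.

*Step 1: a combination concentrated on rare inputs.* Let $l=\lfloor c_1\sqrt{\log D}\rfloor$ and $n=l^2$. Put $\phi_0(u)=\sin^{2n}(u/(2l))$ and $\phi=\phi_0/\|\phi_0\|_2$. Integrating over $[\pi l/2,\pi l]$ shows that $\|\phi_0\|_2\ge e^{-Cn}$. Thus $|\phi(u)|\le e^{-n}$ for $|u|\le R:=c_2l$, if $c_2$ is small.

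The function $\phi_0$ is a combination of functions $\cos(l\rho u)$ with $\rho\in[0,1]$, and the absolute values of the coefficients sum to $1$. Moreover, $f(s+2\pi)-f(s)=2\pi\chi(s)$, and
$$\frac1\pi\int_0^{2\pi}\mathbb E_g\chi(\rho u+g+b)\cos(lb)\,db=2^{-l}e^{-l^2/2}\cos(l\rho u).$$
Hence $\phi(u)=\int\mathbb E_gf(\rho u+g+b)\,d\mu(\rho,b)$ for a signed measure $\mu$ on $[0,1]\times[0,4\pi]$. Its total variation satisfies $\|\mu\|\le e^{Cn}\le D^{1/4}$ if $c_1$ is small.

Let $p=\lfloor D/4\rfloor$. Draw the parameters of $D-2p$ neurons independently from $|\mu|/\|\mu\|$. Let $F$ be $\|\mu\|$ times their average, with signs given by $\mu$. The expectation of $\|F-\phi\|_2^2$ over the parameters is at most $C\|\mu\|^2/D$. We may therefore fix the parameters so that
$$\mathbb EF^2=1+o(1),\qquad\mathbb E[F^2\mathbf 1\{|u|\le R\}]=o(1).\tag{15}$$

*Step 2: cancellation on the observed rare inputs.* Give the other $2p$ neurons the parameters $\rho_j=1$ and $b_j=0$. Pair them, and let $Y\in\mathbb R^p$ be the vector of differences within pairs. Given $u$, the coordinates of $Y$ are centered and independent of each other and of $F$. They have variance $v(u)\asymp1+u^2$ and sub-Gaussian norm $O(\sqrt{v(u)})$.

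Write $(u_i,F_i,Y_i)$ for the samples, and let $I=\{i:|u_i|>R\}$. Then $\mathbb E|I|\le2me^{-R^2/2}=o(D)$. Let $\theta$ be the minimum-norm least-squares solution of the equations $\theta^TY_i=-F_i$, $i\in I$. Apply Lemma 3(iii), given the $u_i$, to the matrix with columns $Y_i/\sqrt{v(u_i)}$, $i\in I$. With probability $1-o(1)$, the equations hold exactly and
$$\|\theta\|^2\le\frac C{R^2D}\sum_{i=1}^mF_i^2.$$

For every $\theta$, the combination $F+\theta^TY$ has population second moment at least $\mathbb EF^2=1+o(1)$. On the event above, its empirical second moment is at most
$$\frac2m\sum_{i\notin I}F_i^2+\frac2m\sum_{i\notin I}(\theta^TY_i)^2.$$
The first term has expectation $o(1)$ by (15). Given all $(u_i,F_i)$ and $(Y_i)_{i\in I}$, the second has expectation at most $C\|\theta\|^2m^{-1}\sum_i(1+u_i^2)$.

Apply Markov's inequality to these two terms, to $\sum_iF_i^2$ and to $\sum_i(1+u_i^2)$. With probability at least $1/2$, the empirical second moment is at most $o(1)+Cm/(D\log D)$. This is below $1/4$ for small $c$ and large $D$, so (3) fails. ∎

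Step 1 also applies to the bounded Lipschitz activation $\chi$. By (15) and Cauchy–Schwarz, it gives $\mathbb EF^4\ge(1-o(1))/\mathbb P(|u|>R)\ge D^c$. Fourth moments can therefore grow polynomially even under (L). The last example shows that no uniform small-ball estimate holds either, even relative to the Euclidean norm of $\gamma$.

**Proposition 2.** *Let $f=\cos$. For every $\rho>0$ there are a network satisfying (L) with $H\le C$ and a vector $\gamma$ with $\|\gamma\|\ge1$ such that $\mathbb P(|\gamma^TG(\epsilon)|>\rho)\le\rho$. The constant $C$ does not depend on $\rho$.*

*Proof.* Let $u\in\mathbb R^2$ and $x_1,x_2,\dots$ be independent standard Gaussians, and let $\mathcal C=\{(s,e^{s^2/8}):0\le s\le1\}$. Take $G_0=\cos u_1$ and finitely many neurons
$$G_j=\cos(v_j^Tu+x_j+b_j),\qquad v_j\in\mathcal C,\quad b_j\in\{0,\pi/2\}.$$
The function $\psi(u)=1-u_2^2-\sqrt2e^{-u_1^2/2}$ satisfies
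$$\mathbb E\big[\psi(u)e^{\mathrm i(su_1+\zeta u_2)}\big]=e^{-(s^2+\zeta^2)/2}\big(\zeta^2-e^{s^2/4}\big).$$
It is orthogonal to all $G_j$ with $j\ge1$, but not to $G_0$. Hence $\mathbb E(\gamma^TG)^2\ge c\gamma_0^2$. Conditioning on $u$ gives $\mathbb E(\gamma^TG)^2\ge c\sum_{j\ge1}\gamma_j^2$. Every such network thus has $\lambda\ge c$ and $H\le C$.

The functions $\cos(v^Tu)$ and $\sin(v^Tu)$ with $v\in\mathcal C$ span a dense subspace of the continuous functions on any closed disc. To see this, let a signed measure $\mu$ on the disc annihilate them. Its Fourier transform is entire of exponential type, and $\hat\mu(s,e^{s^2/8})=0$ for all complex $s$. For fixed $\zeta\ne0$, the function $\hat\mu(\cdot,\zeta)$ then has at least $cr^2$ zeros in $|s|\le r$ for large $r$. By Jensen's formula it vanishes identically. So $\mu=0$, and density follows from the Hahn–Banach theorem.

Now $\mathbb E[G_j\mid u]=e^{-1/2}\cos(v_j^Tu+b_j)$. Choose a finite combination of these conditional means that is within $\rho/2$ of $G_0$ on a disc of Gaussian measure at least $1-\rho/2$. Replace each conditional mean by an average of neurons with the same parameters and independent $x_j$. With sufficiently many neurons, this changes the combination by at most $\rho/2$ with probability at least $1-\rho/2$. Subtracting the result from $G_0$ gives the required $\gamma$, with $\gamma_0=1$. ∎
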